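# Sharp Well-Posedness and Minimax Rates for Regularized Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching estimates a distribution by fitting a velocity field to samples, but an exact fit only reproduces those samples. Ruthotto and Treister proved that a penalty on the derivatives of order $k$ stabilizes the velocity uniformly in time in dimension $D<2k$. They left open the case $2k\le D$, as well as the stability and convergence of the generated law. We let the regularization parameter grow like $(1-t)^{-\alpha}$ and show that uniform stability holds exactly when $2k+\alpha>D$. Above this threshold, the generated law has a bounded density and depends Lipschitz continuously on the data, from the Wasserstein-1 distance to total variation. Below it, the flow places atoms at the training points. With a smoothly truncated latent and a suitable parameter choice, the generated law is consistent in total variation. It attains the minimax rate $N^{-s/(2s+D)}$, without logarithmic factors, for every smoothness $s>0$. For $s>2$, smoothness is required of a root of the density.

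## 1. Introduction

A generative model must produce new samples of a distribution $\pi$ on $\mathbb R^D$ from independent observations $x_1,\dots,x_N$. Flow matching [2, 3, 4] does so by fitting a velocity field whose flow carries a latent distribution to the data. The exact minimizer of the empirical loss generates the empirical measure $\pi_N$. Some regularization is therefore needed, and explicit penalties make its effect accessible to analysis [5].

The closest work to ours is that of Ruthotto and Treister [1], who penalize the derivatives of order $k$ with a weight $\lambda(t)\ge\lambda_0$. Their main result [1, Thm. 3.7] assumes $2k>D$. It bounds the change of the velocity in $H^k$ by $C\,W_1(\pi_N,\pi_N')^\nu$, uniformly in time, for $\nu\le1$ and $\nu<k-D/2$. This covers the Hessian regularizer only for $D\le3$, and it does not concern the generated samples. Their first four open problems ask for stability of the generated law, consistency, a theory in higher dimensions with a growing parameter, and uniqueness of trajectories.

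Convergence rates are known for other generative estimators. In total variation, diffusion models reach the minimax rate up to logarithms [6, 7], and a stochastic sampler reaches it exactly for densities bounded below [8]. For a deterministic sampler, Cai and Li [9] obtain it up to logarithms for sub-Gaussian densities of smoothness $s\le2$. Wasserstein rates appear in [10, 11, 12]. Score estimation under Sobolev constraints is studied in [13], and penalties that encode constraints on the samples in [14]. These results do not apply to the minimizer of [1].

We address the four open problems for that minimizer. Specifically,

- the velocity is stable uniformly in time for every $k\ge1$ and every $D$, provided $\lambda(t)\ge\lambda_0(1-t)^{-\alpha}$ with $2k+\alpha>D$. The case $\alpha=0$ contains the theorem of [1] (Theorem 3.4);
- under the same condition, trajectories are unique, the generated law has a bounded density, and its total variation changes by at most $C\,W_1(\pi_N,\pi_N')$. This is new also for $2k>D$, and it agrees with the linear dependence measured in [1] (Theorem 3.5);
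- the condition is sharp. In particular, the theorem of [1] fails in the borderline case $2k=D$ (Theorem 3.6);
- for a smoothly truncated latent, the generated law is consistent and attains the rate $N^{-s/(2s+D)}$ for all $s>0$ and all $D$ (Theorems 4.2 and 4.6).

We know of no earlier result for flow matching with this exact rate in total variation at every smoothness. Our density classes differ from those of [8, 9]: they have compact support, need no lower bound, and for $s>2$ consist of powers of smooth functions.

Several ingredients come from earlier work. The scaling $(1-t)^{2k-D}$, the coupling argument and the localized test fields are from [1]. Spikes below the Sobolev threshold, and their removal by a singular weight, are familiar from semi-supervised learning [15]. Huang, Huang and Lin [16] combine an $L^1$ transport estimate with interpolation, as we do. Our variance bound is an effective dimension argument in the manner of [17].

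Section 2 fixes the notation. Section 3 treats well-posedness, Section 4 treats convergence, and Section 5 lists what remains open.

## 2. Flow Matching

Let $\Omega=[-L,L]^D$, and write $\sigma=1-t$ throughout. The latent $z$ has a density $K$ on $\Omega$, and $K_\sigma(x)=\sigma^{-D}K(x/\sigma)$. The data point $y$ is independent of $z$ and follows a probability measure $P$ on $\Omega$. The interpolant $x_t=ty+\sigma z$ has the density and flux
$$\rho_t(x)=\int K_\sigma(x-ty)\,P(dy),\qquad j_t(x)=\int K_\sigma(x-ty)\,\frac{y-x}{\sigma}\,P(dy).$$
They satisfy $\partial_t\rho_t+\nabla\cdot j_t=0$. The unregularized velocity is $v_P=j_t/\rho_t=\mathbb E[y-z\mid x_t=x]$, which we set to zero where $\rho_t=0$. It obeys $|v_P|\le\operatorname{diam}\Omega$.

We write $\|\cdot\|_1$ for the $L^1$ norm and for the total mass of a signed measure, so that $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. All our bounds on generated laws rest on the following standard estimate; compare [16].

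**Lemma 2.1 (Transport estimate).** *Let $b$ be a measurable field with $b_t\in C_c^1(\mathbb R^D)^D$ and $\int_{t_0}^{t_1}\|b_t\|_{C^1}dt<\infty$, and let $p_t$ be a probability measure transported by its flow. Let $\varrho_t$ be a weakly continuous path of probability densities with $\partial_t\varrho_t+\nabla\cdot J_t=0$ for an integrable $J$. Then*
$$\|p_{t_1}-\varrho_{t_1}\|_1\le\|p_{t_0}-\varrho_{t_0}\|_1+\int_{t_0}^{t_1}\|\nabla\cdot(\varrho_tb_t-J_t)\|_1\,dt.$$

*Proof.* Take $\phi\in C_c^1$ with $|\phi|\le1$, and let $\phi_t$ be its composition with the flow from $t$ to $t_1$. Then $|\phi_t|\le1$ and $\partial_t\phi_t+b_t\cdot\nabla\phi_t=0$, and $\int\phi_t\,dp_t$ is constant. The gradient of $\phi_t$ is bounded and continuous, so mollification shows that $\phi_t$ is an admissible test function. Hence
$$\frac d{dt}\int\phi_t\varrho_t=\int\nabla\phi_t\cdot(J_t-\varrho_tb_t).$$
Integrate by parts, integrate in time, and take the supremum over $\phi$. ∎

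## 3. Regularized Flow Matching

Section 3.1 states the problem, Section 3.2 proves well-posedness, and Section 3.3 shows that the condition on the parameter is sharp.

### 3.1. Variational Formulation

Let $k\ge1$. We write $|u|_k=\|\nabla^ku\|_{L^2(\Omega)}$, with bilinear form $\langle\cdot,\cdot\rangle_k$, and $\|u\|_\rho^2=\int|u|^2\rho$. As in [1], the field $v_t$ minimizes
$$F_t(u)=\tfrac12\|u-v_P\|_{\rho_t}^2+\tfrac{\lambda(t)}2|u|_k^2+\tfrac\mu2\|u\|_{L^2}^2,\qquad u\in H^k(\Omega)^D,$$
where $\mu\ge0$. Equivalently, for all $\phi\in H^k(\Omega)^D$,
$$a(v_t,\phi):=\int v_t\cdot\phi\,(\rho_t+\mu)+\lambda\langle v_t,\phi\rangle_k=\mathbb E[(y-z)\cdot\phi(x_t)].\tag{3.1}$$
Taking $\phi=v_t$ gives $\|v_t\|_a\le\operatorname{diam}\Omega$ for the energy norm $\|u\|_a=a(u,u)^{1/2}$. In the interior $\Omega^\circ$,
$$\lambda(-\Delta)^kv_t+(\rho_t+\mu)v_t=j_t.\tag{3.2}$$

We quantify general position by
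$$c(P)=\mu+\min\Big\{\int q^2dP:\ q\text{ a polynomial of degree}<k,\ \|q\|_{L^2(\Omega)}=1\Big\}.$$
For an empirical measure, $c(P)>0$ means that $\mu>0$ or that the points are unisolvent. These are the two cases covered in [1]. We use three assumptions.

- **(A1)** The density $K$ is bounded and supported in $\Omega$.
- **(A2)** The data measure is supported in $\Omega$, and $c(P)\ge c_0>0$.
- **(A3)** The parameter is measurable, and $\lambda(t)\ge\lambda_0\sigma^{-\alpha}$ with $\lambda_0>0$, $\alpha\ge0$ and $2k+\alpha>D$.

The field is defined only on $\Omega$ and may point outward, so sampling requires a convention at the boundary. We fix $\chi\in C_c^\infty(\Omega^\circ)$ and integrate $b_t=\chi v_t$. The layer on which $\chi\ne1$ may be as thin as desired. We denote the flow by $X_t$ and the law of $X_t(z)$ by $p_t$. The *generated law* is $p_1$.

Fix $0<\nu\le1$ with $2\nu<2k+\alpha-D$. In Sections 3.1 and 3.2, constants depend only on $k,D,L,K,\mu,c_0,\lambda_0,\alpha,\nu,\chi$ and, where one occurs, a compact set $U\subset\Omega^\circ$. For $0<r\le1$, define
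$$G_m(r)=\begin{cases}1,&2k>D+m,\\ \log(e/r),&2k=D+m,\\ r^{2k-D-m},&2k<D+m.\end{cases}$$
Assumption (A3) implies
$$G_m(\sigma)/\lambda\le C(1+\sigma^{2\nu-m})\quad(m=0,1,2),\qquad \sigma^{2k-D}\log(e/\sigma)/\lambda\le C\sigma^{2\nu}.\tag{3.3}$$

### 3.2. Well-Posedness

For $2k\le D$, fields in $H^k$ have no point values. We replace them by averages at the scale of the noise,
$$[u]_\sigma^2=\sup_Q\frac1{|Q|}\int_Q|u|^2,$$
where $Q$ ranges over the cubes $ty+\sigma\Omega$ with $y\in\Omega$. These are all the axis-parallel cubes of side $2L\sigma$ in $\Omega$. By (A1), $\mathbb E_z|u(ty+\sigma z)|^2\le C[u]_\sigma^2$ for each $y$. Hence $\|u\|_{\rho_t}\le C[u]_\sigma$ for every data measure.

**Lemma 3.1 (Coercivity).** *Let $u\in H^k(\Omega)^D$ and $0<\sigma\le1$.*

*(a) For $m=0,1$, we have $[\nabla^mu]_\sigma^2\le C\big(\|u\|_{L^2}^2+G_{2m}(\sigma)|u|_k^2\big)$.*

*(b) Under (A1) and (A2), $\|u\|_{H^k}^2+[u]_\sigma^2\le C\big(\|u\|_{\rho_t}^2+\mu\|u\|_{L^2}^2+G_0(\sigma)|u|_k^2\big)$.*

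*Proof.* Write $u=q+u_0$, where $q$ is the $L^2$ projection onto the polynomial fields of degree less than $k$. By the Poincaré inequality, $\|u_0\|_{H^k}\le C|u|_k$. All norms of $q$ are equivalent, so (a) holds for $q$.

Extend $u_0$ boundedly to $H^k(\mathbb R^D)$ and split $\nabla^mu_0$ at the frequency $1/\sigma$. By Cauchy–Schwarz, the squared supremum of the low frequencies is at most
$$C|u|_k^2\int_{|\xi|\le1/\sigma}(1+|\xi|)^{2m-2k}d\xi\le CG_{2m}(\sigma)|u|_k^2.$$
The high frequencies have squared $L^2$ norm at most $C\sigma^{2k-2m}|u|_k^2$. Dividing this by $|Q|$ completes the proof of (a).

For $t\ge1/2$ and fixed $z$, the polynomial $y\mapsto q(ty+\sigma z)$ has $L^2(\Omega)$ norm at least $c\|q\|_{L^2}$, and we apply (A2) to it. For $t\le1/2$ and fixed $y$, the same lower bound holds for $z\mapsto q(ty+\sigma z)$, and $\|\cdot\|_K$ is a norm on polynomials. In both cases,
$$\|q\|_{L^2}^2\le C\big(\|q\|_{\rho_t}^2+\mu\|q\|_{L^2}^2\big).$$
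Substituting $q=u-u_0$ and using (a) gives (b). ∎

By the Lax–Milgram theorem, $v_t$ exists and is unique. It depends continuously on the pair $(t,\lambda)$, since $\rho_t$ and $j_t$ are locally bounded and $L^1$-continuous in $t<1$. In particular, it is measurable in time.

The growth of $\lambda$ compensates for the factors $G_m$. It also yields the concave modulus of continuity
$$\omega_\sigma(r)=\min\{r^\nu,\ \sigma^{\nu-1}r\}.$$

**Lemma 3.2 (Increments).** *Under (A1)–(A3),*
$$\|u\|_{H^k}+[u]_\sigma+\sigma^{1-\nu}[\nabla u]_\sigma\le C\|u\|_a,$$
*and for $y,y'\in\Omega$,*
$$\big(\mathbb E_z|u(ty+\sigma z)-u(ty'+\sigma z)|^2\big)^{1/2}\le C\,\omega_\sigma(|y-y'|)\,\|u\|_a.$$

*Proof.* The first bound follows from Lemma 3.1 and (3.3). Put $r=|y-y'|$. Integration along the segment from $y$ to $y'$ bounds the increment by $Cr[\nabla u]_\sigma$, which settles the case $r\le\sigma$.

For $r>\sigma$, we need the bound $Cr^\nu\|u\|_a$. Write $u=q+u_0$ as above. The polynomial contributes at most $Cr\|u\|_a$, and $\|u_0\|_{H^k}\le C\lambda^{-1/2}\|u\|_a$. If $2k\le D$, Lemma 3.1(a) and (3.3) give $[u_0]_\sigma\le C\sigma^\nu\|u\|_a$, which suffices. If $2k>D$, we use the Sobolev embedding with Hölder exponent $\nu_0=(\nu-\alpha/2)_+<k-D/2$. It bounds the increment of $u_0$ by $Cr^{\nu_0}\sigma^{\alpha/2}\|u\|_a\le Cr^\nu\|u\|_a$. ∎

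Pointwise bounds come from the equation (3.2). In the next lemma, $B_r$ is the ball of radius $r$ about the origin.

**Lemma 3.3 (Interior regularity).** *Let $u\in L^2(B_2)$.*

*(a) If $(-\Delta)^ku=\theta u+f_0+\nabla\cdot f_1$ with bounded $\theta,f_0,f_1$, then*
$$\|u\|_{L^\infty(B_1)}\le C\big(\|u\|_{L^2(B_2)}+\|f_0\|_\infty+\|f_1\|_\infty\big),$$
*where $C$ depends only on $k$, $D$ and a bound on $\|\theta\|_\infty$.*

*(b) If $(-\Delta)^ku=g$ with $\|g\|_1\le M$ and $\|g\|_\infty\le Mr^{-D}$ for some $0<r\le1$, then*
$$\|u\|_{C^1(B_1)}\le C\big(\|u\|_{L^2(B_2)}+MG_1(r)\big).$$

*Proof.* The fundamental solution $\Phi$ of $(-\Delta)^k$ is a multiple of $|x|^{2k-D}$ or of $|x|^{2k-D}\log|x|$. Thus $|\Phi|+|\nabla\Phi|\le CG_1(\min\{|x|,1\})$ on $B_4$. Both functions lie in $L^{\ell_0}(B_4)$ for $\ell_0=2D/(2D-1)$.

On any ball, $u$ is the potential of the data restricted to that ball plus a polyharmonic function. The derivatives of the latter on a smaller ball are bounded by its $L^2$ norm. In (a), Young's inequality therefore turns an $L^\ell$ bound into an $L^{\ell'}$ bound on a smaller ball, with $1/\ell'=1/\ell-1/(2D)$. Starting from $\ell=2$, we reach $L^\infty$ in $D$ steps.

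In (b), the potential is $C^1$ because $g$ is bounded. Splitting the convolution at distance $r$ bounds its $C^1$ norm by
$$CMr^{-D}\int_{B_r}G_1(|x|)\,dx+CMG_1(r)\le CMG_1(r).\qquad∎$$

We can now extend the stability theorem of [1] to every order and dimension. Besides the uniform Hölder bound, we obtain a Lipschitz bound whose constant is integrable in time.

**Theorem 3.4 (Stability of the velocity).** *Let (A1)–(A3) hold for $P$ and $P'$, with minimizers $v_t$ and $v_t'$. Put $W=W_1(P,P')$, and let $U\subset\Omega^\circ$ be compact. For every $t\in[0,1)$, the field $v_t$ is $C^1$ in $\Omega^\circ$, and*
$$\|v_t\|_{H^k}+\|v_t\|_{L^\infty(U)}+\sigma^{1-\nu}\|\nabla v_t\|_{L^\infty(U)}+\sigma^{1/2}\|\nabla^2v_t\|_{L^1(U)}\le C.\tag{3.4}$$
*The difference $d=v_t'-v_t$ satisfies*
$$\|d\|_{H^k}+\|d\|_{\rho_t}+\|d\|_{L^\infty(U)}\le C\min\{W^\nu,\ \sigma^{\nu-1}W\}.\tag{3.5}$$

*Proof.* Lemma 3.2 bounds $\|v_t\|_{H^k}$ and $[v_t]_\sigma$. Let $U'\subset\Omega^\circ$ be a compact neighborhood of $U$. For $x_0\in U$, rescale (3.2) by $x=x_0+\delta\sigma\xi$. Here $\delta$ is a small constant, chosen so that the image of $B_2$ lies in $U'$ and in one of the cubes $Q$. Since $\rho_t+|j_t|\le C\sigma^{-D}$, the rescaled coefficient and right-hand side are at most $C\sigma^{2k-D}/\lambda\le C$. Lemma 3.3(a) gives $\|v_t\|_{L^\infty(U)}\le C$.

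The same bound holds on $U'$, so there
$$|(-\Delta)^kv_t|\le C(\rho_t+1)/\lambda.\tag{3.6}$$
We apply Lemma 3.3(b) on balls of fixed radius, with $r=\sigma$ and $M=C/\lambda$. This gives
$$\|v_t\|_{C^1(U)}\le C\big(1+G_1(\sigma)/\lambda\big)\le C\sigma^{\nu-1}.$$
For $k\ge2$, the $H^k$ bound controls the second derivatives. For $k=1$, we use the interior Calderón–Zygmund estimate in $L^{\ell_0}$, together with (3.6) and $\|\rho_t\|_{L^{\ell_0}}\le C\sigma^{-1/2}$. This proves (3.4).

Let $(y,y')$ be an optimal coupling independent of $z$, and let primes denote the quantities formed from $P'$. Subtracting the two equations (3.1), tested with $d$, gives
$$a'(d,d)=\mathbb E\big[(y'-y-v_t(x_t')+v_t(x_t))\cdot d(x_t')\big]+\mathbb E\big[(y-z-v_t(x_t))\cdot(d(x_t')-d(x_t))\big].$$
Apply Cauchy–Schwarz in $z$, then Lemma 3.2 to $v_t$ with the form $a$ and to $d$ with the form $a'$. The right-hand side is at most $C\,\mathbb E\,\omega_\sigma(|y-y'|)\,\|d\|_{a'}$. Jensen's inequality and Lemma 3.2 yield
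$$\|d\|_{H^k}+[d]_\sigma\le C\omega_\sigma(W).$$

It remains to bound $d$ pointwise. It solves
$$\lambda(-\Delta)^kd+(\rho_t'+\mu)d=f,\qquad f=(j_t'-\rho_t'v_t)-(j_t-\rho_tv_t),$$
and $|f|\le C\sigma^{-D}$ on $U'$. For a test field $\phi$ supported in $U'$, the integral $\int f\cdot\phi$ is the expected increment of $(y-z-v_t(x_t))\cdot\phi(x_t)$ from $y$ to $y'$. Differentiating along the segment and using (3.4), we find
$$\Big|\int f\cdot\phi\Big|\le CW\sigma^{-D}\big(\sigma^{-1}\|\phi\|_1+\|\nabla\phi\|_1\big).$$
By the Hahn–Banach theorem, $f=f_0+\nabla\cdot f_1$ with $\sigma|f_0|+|f_1|\le CW\sigma^{-D}$. We rescale as before and apply Lemma 3.3(a) with each of the two bounds on $f$. By (3.3),
$$\|d\|_{L^\infty(U)}\le C[d]_\sigma+C\frac{\sigma^{2k-D}}\lambda\min\{1,W/\sigma\}\le C\omega_\sigma(W).\qquad∎$$

Since $\sigma^{\nu-1}$ is integrable, these bounds pass to the generated law.

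**Theorem 3.5 (Stability of the generated law).** *Under the hypotheses of Theorem 3.4, the following hold.*

*(a) From each interior point, $\dot x=v_t(x)$ has a unique solution until it reaches $\partial\Omega$. The flow $X_t$ of $b_t$ is a $C^1$ diffeomorphism for all $t\in[0,1]$, and $X_t$ and $X_t^{-1}$ are $C$-Lipschitz.*

*(b) The generated law has a density bounded by $C$, and $\sup_{t,z}|X_t(z)-X_t'(z)|\le C\,W_1(P,P')$.*

*(c) If $K$ has bounded variation on $\mathbb R^D$, as does the truncated Gaussian of [1], then*
$$\mathrm{TV}(p_1,p_1')\le C\,W_1(P,P').$$

*Proof.* By (3.4), $\int_0^1\|v_t\|_{C^1(U)}dt\le C$ for each compact $U\subset\Omega^\circ$. The Carathéodory theory of ODEs and Grönwall's inequality give (a). With $\int_0^1\|b_t-b_t'\|_\infty dt\le CW$ from (3.5), they also give the bound on $X_t-X_t'$. The density bound follows from Liouville's formula,
$$p_t(X_t(z))=K(z)e^{-I_t(z)},\qquad I_t(z)=\int_0^t(\nabla\cdot b_\tau)(X_\tau(z))\,d\tau.$$

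The function $I_t$ is bounded and continuous. A change of variables and (3.4) give $\|\nabla I_t\|_1\le C\int_0^1\|\nabla^2b_\tau\|_1d\tau\le C$. Under the hypothesis of (c), $Ke^{-I_t}$ thus has bounded variation. A bi-Lipschitz change of variables preserves this property, so $\|\nabla p_t\|_1\le C$ as a measure.

Apply Lemma 2.1 to the flow of $b'$, with $\varrho_t=p_t$ and $J_t=p_tb_t$. By (3.5),
$$\|p_1-p_1'\|_1\le C\int_0^1\big(\|b_t-b_t'\|_\infty+\|\nabla(b_t-b_t')\|_1\big)dt\le CW\int_0^1\sigma^{\nu-1}dt.\qquad∎$$

For example, replacing one of $N$ training points by an arbitrary point of $\Omega$ changes the generated law by at most $C/N$ in total variation, as long as (A2) persists.

### 3.3. Sharpness of the Threshold

Uniform stability fails at the threshold, and below it the flow memorizes.

**Theorem 3.6 (Instability and memorization).** *Let (A1) hold with $\inf_\Omega K>0$, as for the truncated Gaussian. Let $P=\pi_N$ satisfy (A2), with distinct points in the interior of $\{\chi=1\}$. Let $\lambda(t)=\lambda_0\sigma^{-\alpha}$ with $\alpha\ge0$ and $2k+\alpha\le D$.*

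*(a) There is $c>0$ such that replacing $x_1$ by any sufficiently close $x_1'\ne x_1$ gives*
$$\liminf_{t\to1}\|v_t'-v_t\|_{\rho_t}\ge c.$$
*If $2k=D$, the same holds in the $H^k$ norm.*

*(b) If $2k+\alpha<D$, every weak limit point of $p_t$ as $t\to1$ has an atom at every training point.*

*Proof.* Constants may now depend on the training set, and $t$ is close to one. Put $\varepsilon=\lambda\sigma^{D-2k}\le\lambda_0$. Following [1, Prop. 3.5], we compare $v_t$ with the field $\sum_i\varphi(z_i)(x_i-z_i)$, where $z_i=(x-tx_i)/\sigma$ and $\varphi\in C_c^\infty(\mathbb R^D)$ equals one on $\Omega$. Its data term vanishes, so $F_t(v_t)\le C\varepsilon$.

Fix $i$. For $z\in\Omega$, write $\tilde v(z)=v_t(tx_i+\sigma z)$ and $e(z)=\tilde v(z)-(x_i-z)$. The energy bound and (3.2) give
$$|v_t|_k^2\le C\sigma^{D-2k},\qquad|\tilde v|_k\le C,\qquad\|e\|_{L^2}^2\le C\varepsilon,\tag{3.7}$$
$$N\varepsilon(-\Delta)^k\tilde v+N\mu\sigma^D\tilde v+Ke=0.\tag{3.8}$$

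(a) Take $i=1$, and rescale $v_t'$ and $d=v_t'-v_t$ about the same point $tx_1$. For $t$ close to one, $\rho_t'$ vanishes on a fixed ball about $x_1$, where therefore $(-\Delta)^kv_t'=-(\mu/\lambda)v_t'$. The first bound of (3.7) also holds for $v_t'$, so Lemma 3.1(b) gives $\|v_t'\|_{L^2}^2=O(\log(e/\sigma))$. By Lemma 3.3, $|\nabla v_t'|^2=O(\log(e/\sigma))$ near $x_1$. Hence the oscillation of $\tilde v'$ on $\Omega$ tends to zero.

Subtracting (3.8) from the equation for $\tilde v'$ gives
$$N\varepsilon(-\Delta)^k\tilde d+(K+N\mu\sigma^D)\tilde d=K(\tilde v'-x_1+z).$$
Test with a fixed $\psi\in C_c^\infty(\Omega^\circ)^D$ such that $\int K\psi=0$ and $\int Kz\cdot\psi=1$. The right-hand side tends to one. After integration by parts, the left-hand side is at most $C\|\tilde d\|_{L^2}\le C\|d\|_{\rho_t}$, with $C$ independent of $x_1'$.

If $2k=D$, we integrate by parts only $k$ times and use $\int K\psi=0$ with the Poincaré inequality. The left-hand side is then at most
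$$C\big(|\tilde d|_k+\|\nabla\tilde d\|_{L^D}+\sigma^D\|\tilde d\|_{L^2}\big)\le C\|d\|_{H^k},$$
because the first two terms are scale invariant and $H^{D/2}$ embeds into $W^{1,D}$.

(b) Let $\psi\in C_c^\infty(\Omega^\circ)$ now be a probability density. We claim that $\|\nabla(\psi e)\|_{L^2}\le C\varepsilon^{1/4}$. For $k\ge2$, this follows from (3.7) by interpolation between $L^2$ and $H^2$. For $k=1$, we test (3.8) with $\psi^2e$ and use $\Delta\tilde v=\Delta e$ to obtain
$$\|\nabla(\psi e)\|_{L^2}^2\le C\|e\|_{L^2}^2+C\frac{\mu\sigma^D}\varepsilon\|\tilde v\|_{L^2}\|e\|_{L^2}\le C\varepsilon^{1/2}.$$

The path $\varrho_t=\sigma^{-D}\psi((x-tx_i)/\sigma)$ has the flux $J_t=\varrho_t(x_i-x)/\sigma$. By the claim,
$$\|\nabla\cdot(\varrho_tb_t-J_t)\|_1=\sigma^{-1}\|\nabla\cdot(\psi e)\|_1\le C\sigma^{-1+(D-2k-\alpha)/4}.$$
Choose $t_0$ so that the integral of this bound over $(t_0,1)$ is at most one. By Lemma 2.1, the flow started from $\varrho_{t_0}$ keeps mass at least $1/2$ in $tx_i+\sigma\Omega$ for all $t\in(t_0,1)$.

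Theorem 3.5 applies on every interval $[0,t_1]$ with $t_1<1$, since we may change $\lambda$ after $t_1$. The flow maps $\Omega$ onto itself, so $p_{t_0}$ is bounded below on $\Omega$ and $p_{t_0}\ge c\varrho_{t_0}$. Thus $p_t(tx_i+\sigma\Omega)\ge c/2$ for all $t>t_0$, and these cubes shrink to $x_i$. ∎

With a constant parameter, the gradient regularizer in two dimensions and the Hessian regularizer in four dimensions are therefore not uniformly stable. Any growth exponent $\alpha>0$ restores stability.

## 4. Convergence of the Generated Law

Now $P=\pi_N$ is formed from independent samples of a density $\pi$. Section 4.1 chooses the parameter at early times, Section 4.2 proves consistency, and Section 4.3 treats smoothness beyond two.

### 4.1. Selection of the Regularization Parameter

We take $k\ge2$ and $\mu=0$, fix $\Omega_0=[-L_0,L_0]^D$ with $L_0<L$, and assume the following.

- **(A4)** The densities $\pi$ and $K$ are supported in $\Omega_0$, and $\chi=1$ near $\Omega_0$. The latent density is even, lies in $C^k(\mathbb R^D)$, and satisfies $|\nabla^mK|\le CK^{1-m/(8k)}$ for $m\le k$.

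An example is the smoothly truncated Gaussian $K\propto\varphi^{8k}e^{-|z|^2/2}$, with an even cutoff $\varphi\ge0$. In this section, constants do not depend on $N$ or $t$, and $N$ is sufficiently large.

Away from $t=1$, a small parameter makes the flow follow the unregularized path.

**Lemma 4.1 (Early times).** *There is $n_0=n_0(k,D)$ such that, for every $P$ supported in $\Omega_0$ and $0<\lambda\le1$,*
$$\|\nabla\cdot(\rho_tv_t-j_t)\|_1\le C\sigma^{-n_0}\lambda^{1/8}.$$

*Proof.* In this proof, $\lesssim$ hides a constant times a power of $1/\sigma$ whose exponent depends only on $k$ and $D$. Jensen's inequality and (A4) give $|\nabla^m\rho_t|+|\nabla^mj_t|\lesssim\rho_t^{1-m/(8k)}$ for $m\le k$.

Let $w=j_t/(\rho_t+\lambda)$. Its derivatives of order $k$ are sums of products of factors $\nabla^mj_t/(\rho_t+\lambda)$ and $\nabla^m\rho_t/(\rho_t+\lambda)$, whose orders add up to $k$. Hence $|\nabla^kw|\lesssim\lambda^{-1/8}$. Also $\|w-v_P\|_{\rho_t}^2\le C\lambda$. Therefore $F_t(v_t)\le F_t(w)\lesssim\lambda^{3/4}$, which gives
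$$\|\rho_tv_t-j_t\|_{L^2}\lesssim\lambda^{3/8},\qquad|v_t|_k\lesssim\lambda^{-1/8}.$$

Polynomials of degree less than $k$ satisfy $\|q\|_{L^2}^2\lesssim\mathbb E_z|q(ty+\sigma z)|^2$ for every $y\in\Omega$. The decomposition in Lemma 3.1 thus gives $\|v_t\|_{H^k}\lesssim\|v_t\|_{\rho_t}+|v_t|_k\lesssim\lambda^{-1/8}$. Consequently $\|\rho_tv_t-j_t\|_{H^2}\lesssim\lambda^{-1/8}$. Interpolation bounds the $H^1$ norm by the geometric mean of the $L^2$ and $H^2$ bounds, which is $\lambda^{1/8}$. ∎

From here on, $\rho_t$, $j_t$ and $a$ refer to $\pi$. The symbols $\hat\rho_t$ and $\hat a$ refer to $\pi_N$, as do $v_t$ and $p_t$. For a bandwidth $h\in[1/N,1/2]$ and a fixed $A\ge8(n_0+1)$, we set
$$\lambda(t)=N^{-A}\qquad\text{for }\sigma>h.\tag{4.1}$$
Lemmas 2.1 and 4.1 then give
$$\|p_{1-h}-\hat\rho_{1-h}\|_1\le C/N.\tag{4.2}$$

For $\sigma\le h$, the parameter will be a power of $\sigma$, so that (A3) holds with some $\lambda_0$ depending on $N$. The sample is almost surely unisolvent, so $p_1$ is well defined. Finally, $c(\pi_N)$ is the smallest eigenvalue of an empirical Gram matrix of fixed size. Chebyshev's inequality gives
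$$\mathbb P(E^c)\le\frac C{N\,c(\pi)^2}\qquad\text{for the event }E=\{c(\pi_N)\ge c(\pi)/2\}.\tag{4.3}$$

### 4.2. Consistency

For $0<s\le2$, let $\mathcal B(s,M)$ be the set of densities supported in $\Omega_0$ with
$$\|\pi(\cdot+\xi)-2\pi+\pi(\cdot-\xi)\|_1\le M|\xi|^s\qquad\text{for all }\xi\in\mathbb R^D.$$
A strong penalty at late times makes the generated law close to a kernel density estimate. It thereby reproduces the effect of a positive terminal noise level, which is analyzed in [11].

**Theorem 4.2 (Consistency).** *Let (A4) and (4.1) hold, and let $\lambda(t)=\sigma^{-(D+1)}$ for $\sigma\le h$.*

*(a) If $h\to0$ and $Nh^D\to\infty$, then $\mathbb E\,\mathrm{TV}(p_1,\pi)\to0$ for every density $\pi$ supported in $\Omega_0$.*

*(b) If $0<s\le2$ and $h=N^{-1/(2s+D)}$, then $\mathbb E\,\mathrm{TV}(p_1,\pi)\le CN^{-s/(2s+D)}$ uniformly on $\mathcal B(s,M)$.*

*Proof.* Let $\sigma\le h$. On $E$, the fixed-time estimates of Section 3.2 hold with $\lambda_0=\nu=1$ and $c_0=c(\pi)/2$. Put $e=v_t-x/t$. Affine fields are not penalized, and $y-z-x_t/t=-z/t$. Thus
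$$\hat a(e,e)=-t^{-1}\,\mathbb E_{y\sim\pi_N,\,z}[z\cdot e(x_t)]\le C\sigma[\nabla e]_\sigma\le C\sigma\|e\|_{\hat a}.$$
Here we used $\mathbb Ez=0$ and the Poincaré inequality on $ty+\sigma\Omega$. Hence $\|e\|_{L^2}\le C\sigma$. By (3.6), $|(-\Delta)^ke|\le C\sigma$ locally, so Lemma 3.3(b) with $r=1$ gives $\|e\|_{C^1(\operatorname{supp}\chi)}\le C\sigma$.

Let $h'=h/(1-h)$ and $\hat\pi=K_{h'}*\pi_N$. The path $\varrho_t=t^{-D}\hat\pi(\cdot/t)$ has velocity $x/t$ and connects $\hat\rho_{1-h}$ to $\hat\pi$. For small $h$, it is supported in $\{\chi=1\}$. Lemma 2.1 and (4.2) give, on $E$,
$$\|p_1-\hat\pi\|_1\le C/N+Ch^2\big(1+\|\nabla\hat\pi\|_1\big).$$

The integrated variances of $\hat\pi$ and $h\nabla\hat\pi$ are at most $C/(Nh^D)$. Since the supports are bounded, Cauchy–Schwarz and (4.3) yield
$$\mathbb E\|p_1-\pi\|_1\le\|K_{h'}*\pi-\pi\|_1+Ch^2\big(1+\|\nabla K_{h'}*\pi\|_1\big)+C(Nh^D)^{-1/2},$$
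where $C$ depends on $\pi$ only through a lower bound on $c(\pi)$. The first term tends to zero and the second is $O(h)$. This proves (a).

On $\mathcal B(s,M)$, the first term is $O(h^s)$ because $K$ is even. For $s>1$, Marchaud's inequality bounds $\|\nabla\pi\|_1$, so the second term is $O(h^2)$. The class is compact in $L^1$ by the Kolmogorov–Riesz theorem, so the positive continuous function $c(\pi)$ is bounded below on it. This proves (b). ∎

### 4.3. Rates for Smooth Densities

A nonnegative kernel has a bias of order $h^2$, so the preceding argument stops at $s=2$. For higher rates, the penalized field must remove this bias during the last part of the flow.

Let $\mathcal H(s,\beta,M)$ be the set of densities $\pi=f_+^\beta$ supported in $\Omega_0$ with $\|f\|_{C^s(\mathbb R^D)}\le M$. Here $C^s$ is the Hölder space with $\lceil s\rceil-1$ bounded derivatives, the highest of which are Hölder continuous with exponent $s-\lceil s\rceil+1$. Such densities may vanish anywhere, and their supports may be disconnected. We assume
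$$2<s<k+1,\quad 2k<2s+D,\quad\alpha\ge0,\quad D-2k<\alpha<\frac{4k}{s-2},\quad\beta\ge k,\quad\beta>\frac{2sk}{k+1-s}.\tag{4.4}$$
For every $s>2$ and every $D$, these conditions can be met with $\alpha=0$. Indeed, the interval $(\max\{s-1,D/2\},\,s+D/2)$ has length greater than one and so contains an integer $k$. For the Hessian regularizer, they can be met whenever $2<s<3$ and $(D-4)(s-2)<8$.

We complete the choice (4.1) by
$$\lambda(t)=h^{2k}(h/\sigma)^\alpha\quad\text{for }\sigma\le h,\qquad h=N^{-1/(2s+D)}.\tag{4.5}$$
Constants below are uniform on $\mathcal H(s,\beta,M)$. We first show that the energy norm controls the integrand of Lemma 2.1, although the density vanishes.

**Lemma 4.3 (Weighted interpolation).** *Let $\rho$ be a probability density supported in $\Omega$ such that $\rho^{1/\beta}$ is $M'$-Lipschitz on $\mathbb R^D$, where $\beta\ge k\ge2$. Then, with $C$ depending on $M'$,*
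$$\|\nabla\cdot(\rho u)\|_1\le C\eta^{-1}\big(\|u\|_\rho+\eta^k|u|_k\big),\qquad0<\eta\le1,\quad u\in H^k(\Omega)^D.$$

*Proof.* We have $\rho\le C$ and $|\nabla\rho|\le C\rho^{1-1/\beta}\le C\rho^{1/2}$, so $\|\nabla\rho\cdot u\|_1\le C\|u\|_\rho$. Moreover, $\rho\ge c$ on some ball of radius $c$, so $\|u\|_{H^k}\le C(\|u\|_\rho+|u|_k)$.

Partition $\Omega$ into congruent cubes with side comparable to $\eta$. By the Lipschitz condition, each cube satisfies $\max\rho\le2^\beta\min\rho$ or $\max\rho\le C\eta^\beta$. On a cube $Q$ of the first kind, the usual interpolation inequality gives
$$\int_Q\rho|\nabla u|^2\le C\eta^{-2}\int_Q\rho|u|^2+C\eta^{2k-2}\int_Q|\nabla^ku|^2.$$
Summation and Cauchy–Schwarz bound the contribution of these cubes to $\int\rho|\nabla u|$ as required. The remaining cubes contribute at most $C\eta^\beta\|u\|_{H^k}\le C\eta^k(\|u\|_\rho+|u|_k)$. ∎

The population velocity need not lie in $H^k$. The next lemma gives a source condition for it: approximation by smooth fields, with an error that carries the factor $\sigma$. We write $\bar\eta=\min\{\eta,1\}$.

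**Lemma 4.4 (Source condition).** *Let (A4) and (4.4) hold, with $\pi\in\mathcal H(s,\beta,M)$ and $1/2\le t<1$. Then $\rho_t^{1/\beta}$ is $C$-Lipschitz. For each $\eta>0$, there is $w_\eta\in H^k(\Omega)^D$ with*
$$\|w_\eta-v_\pi\|_{\rho_t}+\eta^k|w_\eta|_k\le C\sigma\bar\eta^{\,s-1},\qquad\|\nabla\cdot(\rho_tw_\eta-j_t)\|_1\le C\sigma\bar\eta^{\,s-2}.\tag{4.6}$$

*Proof.* Put $f_z(x)=t^{-D/\beta}f((x-\sigma z)/t)$, so that $\rho_t=\mathbb E(f_z)_+^\beta$. By Minkowski's inequality, $r=\rho_t^{1/\beta}$ is bounded and Lipschitz. Where $r>0$, we have $v_\pi=(x-\zeta)/t$ with $\zeta=\mathbb E[z(f_z)_+^\beta]/\rho_t$. Let $z'$ be an independent copy of $z$. Since $\mathbb E[z(f_{z'})_+^\beta]=0$,
$$\rho_t\zeta=\beta\,\mathbb E\Big[z\,(f_z-f_{z'})\int_0^1\big(\tau f_z+(1-\tau)f_{z'}\big)_+^{\beta-1}d\tau\Big].\tag{4.7}$$

We first bound $\zeta$ locally. Fix $x_0$ with $r_0=r(x_0)>0$, and set $g_z(\xi)=f_z(x_0+r_0\xi)/r_0$. We work on a ball $|\xi|\le c$, with $c$ independent of $x_0$, on which $r(x_0+r_0\xi)$ lies between $r_0/2$ and $2r_0$. The derivatives of $g_z$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $C$. Furthermore,
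$$\|g_z-g_{z'}\|_{C^{s-1}}\le C\sigma/r_0,\qquad(g_z)_+\le C+T_z,$$
where $T_z=g_z(0)_+$ satisfies $\mathbb ET_z^\beta=1$.

Since $\beta>2s$, the chain rule bounds the $C^{s-1}$ norm of $(g_z)_+^\beta$ by $C(1+T_z)^\beta$. It bounds that of $(\tau g_z+(1-\tau)g_{z'})_+^{\beta-1}$ by $C(1+T_z+T_{z'})^{\beta-1}$. Hence $r_0^{-\beta}\rho_t(x_0+r_0\,\cdot)$ is bounded in $C^{s-1}$ and bounded below. With (4.7), we obtain on this ball
$$\|r(x_0+r_0\,\cdot)/r_0\|_{C^{s-1}}\le C,\qquad\|\zeta(x_0+r_0\,\cdot)\|_{C^{s-1}}\le C\sigma/r_0.$$

Next, take $\psi\in C_c^\infty((1/2,2))$ with $\sum_{l\in\mathbb Z}\psi(2^lr)=1$ for $r>0$, and let $\zeta_l=\psi(2^lr)\zeta$. These fields vanish for $l$ below a fixed integer. The local bounds give
$$\|\zeta_l\|_\infty\le C\sigma2^l,\qquad\|\zeta_l\|_{C^{s-1}(\mathbb R^D)}\le C\sigma2^{ls}.$$

For $\eta\ge1$, choose $w_\eta=x/t$. The first bound of (4.6) then holds because $\rho_t^{1/2}|\zeta|\le C\sigma r^{\beta/2-1}\le C\sigma$.

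For $\eta<1$, put $\eta_l=2^{l\beta/(2k)}\eta$. If $\eta_l\le2^{-l}$, let $u_l$ be the convolution of $\zeta_l$ at scale $\eta_l$ with a smooth compactly supported kernel of unit integral whose moments of orders $1,\dots,k$ vanish. Otherwise, let $u_l=0$. In both cases,
$$|u_l-\zeta_l|+\eta_l^k|\nabla^ku_l|\le C\sigma2^{ls}\eta_l^{s-1}.$$
This follows from Taylor's theorem in the first case and from $2^l\eta_l>1$ in the second. Both $u_l$ and $\zeta_l$ are supported where $\rho_t^{1/2}\le C2^{-l\beta/2}$, and $\eta^k=2^{-l\beta/2}\eta_l^k$. Therefore
$$\|u_l-\zeta_l\|_{\rho_t}+\eta^k|u_l|_k\le C\sigma\eta^{s-1}2^{-l\kappa},\qquad\kappa=\frac{\beta(k+1-s)}{2k}-s>0.$$
Summing over $l$ proves the first bound for $w_\eta=(x-\sum_lu_l)/t$.

For $\eta\le1$, the first bound and Lemma 4.3 give $\|\nabla\cdot(\rho_t(w_\eta-w_{\eta/2}))\|_1\le C\sigma\eta^{s-2}$. We sum over the scales $2^{-n}\eta$, using $s>2$ and $\rho_tw_{2^{-n}\eta}\to j_t$ in $L^1$. This proves the second bound, which extends to $\eta>1$ because then $w_\eta=w_1$. ∎

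The empirical minimizer is close to the approximation at the scale set by $\lambda(t)$.

**Lemma 4.5 (Estimation error).** *In the setting of Lemma 4.4, let (4.5) hold. Let $\sigma\le h$, $\eta=\lambda(t)^{1/(2k)}$ and $e=v_t-w_\eta$. Then $\mathbb E[1_E\|e\|_a^2]\le CN$. If $\sigma\ge N^{-2}$, then*
$$\mathbb E[1_E\|e\|_a]\le C\big(\sigma\bar\eta^{\,s-1}+(Nh^D)^{-1/2}\big).$$

*Proof.* We have $G_0(\sigma)\le G_0(h)G_0(\sigma/h)$ and $G_0(\sigma/h)\le C(h/\sigma)^\alpha$. Since $\max\{2k,D\}<2s+D$, there is $\epsilon>0$ with
$$\Theta:=1+G_0(\sigma)/\lambda\le Ch^{-2k}G_0(h)\le CN^{1-\epsilon}.$$
Every density in the class is at least $c$ on a ball of radius $c$, so $c(\pi)$ is bounded below. Lemma 3.1(b) gives $[u]_\sigma^2\le C\Theta\|u\|_a^2$. On $E$, it also gives $\|u\|_a^2\le C\Theta\|u\|_{\hat a}^2$. The first claim follows from $\|v_t\|_{\hat a}\le C$ and $\mathbb E\|w_\eta\|_{\hat a}^2=\|w_\eta\|_a^2\le C$.

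Now let $\sigma\ge N^{-2}$. For $0<\delta\le1$, partition $\Omega$ into $\lceil1/\delta\rceil^D$ congruent cubes. Let $V_\delta\subset H^k(\Omega)^D$ consist of the fields that are $L^2$-orthogonal on each cube to the polynomials of degree less than $k$. Then $\|u\|_{L^2}\le C\delta^k|u|_k$ on $V_\delta$. Its $a$-orthogonal complement $V_\delta^\perp$ has dimension at most $C\delta^{-D}$.

*Comparison of the norms.* We use the matrix Chernoff bound [18, Thm. 1.1]: if independent positive semidefinite $n\times n$ matrices have norms at most $R$ and their expectations sum to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$.

Take $\delta=N^{-(D+1)}$. The form $\hat a$ is an average of $N$ independent nonnegative forms, each with mean $a$ and bounded by $C\Theta a$. Hence $\hat a\ge a/2$ on $V_\delta^\perp$ on an event $E_t$ with
$$\mathbb P(E_t^c)\le CN^{D(D+1)}e^{-cN^\epsilon}\le CN^{-3}.$$
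Write $u=u_0+u_1$ with $u_0\in V_\delta$ and $u_1\in V_\delta^\perp$. Since $\lambda\ge1/N$ and $k\ge2$,
$$[u_0]_\sigma^2\le C\sigma^{-D}\delta^{2k}\lambda^{-1}\|u\|_a^2\le CN^{-3}\|u\|_a^2,\qquad[u_1]_\sigma^2\le CN\|u\|_a^2.$$
On $E_t$, we therefore have, for every $u$,
$$\|u\|_{\hat a}^2=\|u\|_a^2+\int(\hat\rho_t-\rho_t)|u|^2\ge\|u\|_a^2-\tfrac12\|u_1\|_a^2-\tfrac CN\|u\|_a^2\ge\tfrac14\|u\|_a^2.\tag{4.8}$$

*The variance.* Define the functionals
$$S_y(\phi)=\mathbb E_z\big[(y-z-v_\pi(x_t))\cdot\phi(x_t)\big],\qquad S=\frac1N\sum_{i=1}^NS_{x_i}.$$
They have mean zero for $y\sim\pi$, and $S_y(\phi)^2\le C\,\mathbb E_z|\phi(x_t)|^2$. In the norm $\|\cdot\|_*$ dual to $\|\cdot\|_a$, we have $\mathbb E\|S\|_*^2=N^{-1}\mathbb E\|S_y\|_*^2$.

We split the last norm along $V_h\oplus V_h^\perp$. Each element $\phi$ of an $a$-orthonormal basis of $V_h^\perp$ contributes $\mathbb ES_y(\phi)^2\le C\|\phi\|_{\rho_t}^2\le C$, and there are at most $Ch^{-D}$ elements. For $\phi\in V_h$, Lemma 3.1(a), rescaled to cubes of side $2Lh$, gives
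$$[\phi]_\sigma^2\le Ch^{-D}\big(\|\phi\|_{L^2}^2+h^{2k}G_0(\sigma/h)|\phi|_k^2\big)\le Ch^{-D}\lambda|\phi|_k^2.$$
So $V_h$ also contributes at most $Ch^{-D}$, and $\mathbb E\|S\|_*^2\le C/(Nh^D)$.

*Conclusion.* Equation (3.1) gives
$$\hat a(e,e)=S(e)+\int\hat\rho_t\,(v_\pi-w_\eta)\cdot e-\lambda\langle w_\eta,e\rangle_k.$$
On $E_t$, Cauchy–Schwarz and (4.8) yield
$$\|e\|_a\le C\big(\|S\|_*+\|v_\pi-w_\eta\|_{\hat\rho_t}+\eta^k|w_\eta|_k\big).$$
We take expectations and use $\mathbb E\hat\rho_t=\rho_t$ and (4.6). By the first claim, the event $E\setminus E_t$ adds at most $C(N\cdot N^{-3})^{1/2}=C/N$. ∎

Integrating these errors over the last interval of length $h$ gives the rate.

**Theorem 4.6 (Minimax rate).** *Let (A4) and (4.4) hold, and let $\lambda$ be given by (4.1) and (4.5). Then*
$$\sup_{\pi\in\mathcal H(s,\beta,M)}\mathbb E\,\mathrm{TV}(p_1,\pi)\le CN^{-s/(2s+D)}.$$

*Proof.* We apply Lemma 2.1 on $[1-h,1]$ to the population path $\rho_t$, which is supported in $\{\chi=1\}$ and ends at $\pi$. The integrated variance of $\hat\rho_{1-h}$ is at most $C/(Nh^D)$. By (4.2), the initial error therefore has expectation at most $C(Nh^D)^{-1/2}=Ch^s$.

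For $\sigma\le h$, we have $\eta=h(h/\sigma)^{\alpha/(2k)}$ and $h\le\bar\eta\le\eta$. Lemmas 4.3 and 4.4 give
$$\|\nabla\cdot(\rho_tv_t-j_t)\|_1\le C\sigma\bar\eta^{\,s-2}+C\bar\eta^{-1}\|v_t-w_\eta\|_a.$$
We use the second bound of Lemma 4.5 for $\sigma\ge N^{-2}$ and the first for $\sigma<N^{-2}$. Together with (4.3), this gives
$$\mathbb E\|p_1-\pi\|_1\le\frac CN+Ch^s+C\int_0^h\Big(\sigma h^{s-2}(h/\sigma)^{\alpha(s-2)/(2k)}+h^{s-1}\Big)d\sigma+Ch^{-1}N^{-3/2}.$$
The integral is $O(h^s)$ because $\alpha(s-2)<4k$. The last term is at most $CN^{-1/2}\le Ch^s$. ∎

For sufficiently large $M$, no estimator improves the rates of Theorems 4.2(b) and 4.6. This is the classical lower bound. Start from $f_0^\beta$, where $f_0\ge0$ is smooth, supported in $\Omega_0$, and a positive constant on a ball. Inside that ball, add about $h^{-D}$ disjoint mean-zero bumps of width $h$ and height $ch^s$, with arbitrary signs. The resulting densities lie in the respective class. Changing one sign gives a squared Hellinger distance $O(h^{2s+D})=O(1/N)$, so Assouad's lemma [19, Chap. 2] bounds the minimax risk below by $ch^s$.

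## 5. Summary and Open Problems

For parameters of the form $\lambda_0(1-t)^{-\alpha}$, the condition $2k+\alpha>D$ characterizes uniform stability of regularized flow matching. A fixed order therefore suffices in every dimension. Under this condition, the generated law is Lipschitz continuous in the data. With the parameter choices of Section 4, it also converges at the minimax rate. Several questions are not settled here.

1. *The boundary.* Our constants depend on the cutoff $\chi$. Removing it would require estimates for (3.2) at the edges and corners of the box.
2. *The critical law.* For $2k+\alpha=D$, we prove instability of the velocity but do not decide whether the generated law has atoms.
3. *Rough latents and general smooth densities.* The convergence theorems exclude the sharply truncated Gaussian, which Section 3 covers. For $s>2$, they require a smooth root of the density.
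4. *Adaptivity.* Our parameter choice uses the smoothness $s$. We do not know whether the hold-out rule of [1] attains the same rate.
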